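# How many upper expectations does a budgeted decision need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret rule of Nakharutai, Destercke and Troffaes selects k out of n acts under a credal set. Their algorithm evaluates all n(n−1) pairwise upper expectations. We study how far this number can be reduced when the credal set is accessible only through upper expectations of freely chosen gambles. With four or more states, Θ(n²) evaluations are needed in the worst case for every budget k < n, even with randomisation. With at least 1 + 324 ln n states, a deterministic algorithm that reports the optimal regret cannot save a single evaluation in the worst case. With three states, O(nk log n) evaluations suffice, and O(n√k log³ n) suffice in expectation with randomisation, while Ω(nk^{1/3}) are necessary for k ≤ n/5.

**Keywords:** Imprecise probabilities · Decision · Regret · Query complexity.

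## 1 Introduction

Credal sets describe uncertainty through upper and lower expectations [15]. Obtaining one of these numbers can mean solving a linear program, running an inference routine, or asking an expert for a price. The number of such evaluations is therefore a natural measure of the cost of a decision rule. For instance, the maximal acts among n can be found with at most n(n−1)/2 pairwise evaluations after a preliminary sort [11].

Nakharutai, Destercke and Troffaes [9] introduced budgeted decision rules, which return at most k acts. They showed that their minimax regret rule can be read off the table of all n(n−1) pairwise upper expectations. They also identified filling this table as the obstacle for large n, and left that case for future work. The extended study [10] uses the same algorithm. We know of neither a subquadratic algorithm nor a lower bound for this number of evaluations.

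There is room for savings, because the entries of the table are values of a single convex function of few variables. An algorithm may also evaluate gambles that are not in the table. We show that the possible savings depend sharply on the number m of states (Table 1).

| States | Evaluations needed | Evaluations sufficient |
|---|---|---|
| m = 3 | Ω(nk^{1/3}) for k ≤ n/5, even randomised | O(nk log n); O(n√k log³ n) randomised |
| m ≥ 4 | n(n−9)/54, even randomised | n(n−1) [9] |
| m ≥ 1 + 324 ln n | n(n−1), for deterministic algorithms reporting the regret | n(n−1) [9] |

**Table 1.** Worst-case number of evaluations, for 1 ≤ k < n. With two states, two evaluations determine the credal set.

The closest related work is geometric. Har-Peled, Jones and Rahul [6] classify given points against an unknown convex body, and relate the number of queries to subsets in convex position. Among the pairwise sums of n points, such subsets have maximum size Θ(n^{4/3}) in the plane [1,4] and Θ(n²) in space [14]. Our lower bounds draw on these ideas. However, a budgeted rule need not classify every pair, so we must build instances in which many pairs affect the chosen set. Our upper bounds show that with three states the budget limits the number of such pairs.

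Section 2 sets out the model. Section 3 proves the lower bounds, and Section 4 gives the algorithms for three states. Section 5 discusses what remains open.

## 2 Preliminaries and definitions

Let $\mathcal P$ be a credal set, that is, a non-empty closed convex set of probability mass functions on $m$ states. A gamble, or act, is a real function $f$ of the state. Its upper expectation is $\overline{\mathbb E}(f):=\max_{p\in\mathcal P}\mathbb E_p(f)$. Given a set of acts $A=\{a_1,\dots,a_n\}$ and a budget $1\le k<n$, put
$$e_{ij}:=\overline{\mathbb E}(a_j-a_i),\qquad mML(S,A):=\min_{a_i\in S}\ \max_{a_j\in A\setminus S}e_{ij}.$$
A non-empty $S\subseteq A$ with $|S|\le k$ is *optimal* if it minimises the regret $mML(S,A)$ among such sets.

We call $(e_{ij})_{j\ne i}$ the *row* of $a_i$, and write $M[i]$ for its $k$th largest entry. If $a_i\in S$ and $|S|\le k$, then
$$\max_{a_j\in A\setminus S}e_{ij}\ge M[i].\tag{1}$$
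Equality holds when $S$ consists of $a_i$ and the acts giving the $k-1$ largest entries of its row. The optimal regret is thus $\min_iM[i]$. The algorithm of [9] returns this value and an optimal set.

The set $D_M(A)$ of maximal acts consists of those $a_j$ with $e_{ij}\ge0$ for all $i\ne j$. The rule $D^k_{mML}$ of [9] returns $D_M(A)$ if the optimal regret is negative, and an optimal set otherwise.

**Definition 1.** An algorithm is given $A$ and $k$, and learns about $\mathcal P$ only through *evaluations*: it submits any gamble $f$, chosen adaptively, and receives $\overline{\mathbb E}(f)$. We denote by $Q_m(n,k)$ the least $q$ such that some randomised algorithm, on every instance, makes at most $q$ evaluations and returns an optimal set with probability at least $2/3$.

Our lower bounds hold even if each evaluation also returns a maximiser $p\in\mathcal P$, selected by the solver. They pass from $m$ states to any larger number by adding states of probability zero.

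We identify credal sets with compact convex subsets of $\mathbb R^{m-1}$, and gambles with affine functions. Indeed, any bounded region lies in a simplex, whose $m$ vertices can serve as the states. The next lemma lets us hide bits in a credal set.

**Lemma 1.** *Let $K$ be a polytope, and let $\Sigma$ be a finite set of points, called switches, such that the midpoint of any two distinct switches lies in $K$. For $Z\subseteq\Sigma$, let $\mathcal P_Z:=\operatorname{conv}(K\cup Z)$. Each evaluation on $\mathcal P_Z$ can be answered, together with a maximiser, by asking at most one question of the form "is $\sigma\in Z$?".*

*Proof.* At most one switch $\sigma$ has $f(\sigma)>\max_Kf$, since otherwise a midpoint would satisfy this inequality too. If there is one, ask about it, and return $f(\sigma)$ and $\sigma$ if it belongs to $Z$. In all other cases return $\max_Kf$ and a fixed maximiser of $f$ in $K$. ∎

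## 3 Lower bounds

### 3.1 Logarithmically many states

We begin with a case where the algorithm of [9] is exactly optimal.

**Theorem 1.** *Let $m\ge1+324\ln n$ and $1\le k<n$. Every deterministic algorithm that computes the optimal regret makes at least $n(n-1)$ evaluations on some instance. This holds even if that regret is promised to be $7/8$ or $1$.*

*Proof.* Let $d:=m-1$, and draw $v_1,\dots,v_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each event $|v_i\cdot v_j|>1/9$ with $i\neq j$ has probability at most $2e^{-d/162}\le2/n^2$. So we can fix vectors for which none of these events occurs. Define
$$a_i(p):=v_i\cdot p,\qquad \sigma_{ij}:=\frac{v_j-v_i}{|v_j-v_i|^2}\quad(i\ne j).$$
Then $|\sigma_{ij}|\le3/4$ and $(a_j-a_i)(\sigma_{ij})=1$. For every other ordered pair $(h,l)$ of distinct indices,
$$(a_l-a_h)(\sigma_{ij})\le\frac{1+3/9}{2-2/9}=\frac34.$$
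Let $K$ consist of the $p\in[-1,1]^d$ with $(a_j-a_i)(p)\le7/8$ for all $i\ne j$. It contains all midpoints of distinct switches, and each $\frac78\sigma_{ij}$. Hence Lemma 1 applies, and $e_{ij}$ equals $1$ if $\sigma_{ij}\in Z$ and $7/8$ otherwise.

In each row, answer "yes" to the first $k-1$ distinct questions and to the $(n-1)$th, and "no" to the rest. After fewer than $n(n-1)$ questions, some row is unfinished. If all unasked switches are absent from $Z$, that row has fewer than $k$ ones, and the optimal regret is $7/8$. If instead we finish every row by the same answering rule, each row has $k$ ones, and the optimal regret is $1$. The algorithm cannot distinguish these two instances. ∎

### 3.2 Credal sets from touching quadratics

For few states we use a different construction. Let $d:=m-2$. By a *quadratic* we mean a function $f(y)=\alpha_f|y|^2+\beta_f\cdot y+\gamma_f$ on $\mathbb R^d$. We regard it as the act $(y,z)\mapsto\alpha_fz+\beta_f\cdot y+\gamma_f$ on $\mathbb R^{m-1}$.

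**Definition 2.** Let $B$ and $C$ be finite sets of quadratics, with $\alpha_b\in[1,5/4]$ for $b\in B$ and $\alpha_c\le0$ for $c\in C$. Let $\mu_{bc}$ be the maximum of $c(y)-b(y)$, attained at the unique point $y_{bc}$. We say that $b$ and $c$ *cross* if $\mu_{bc}>0$, and *touch* if $\mu_{bc}=0$. We call $(B,C)$ a *configuration* if distinct touching pairs have distinct points $y_{bc}$.

**Lemma 2.** *For every configuration there are numbers $0<\eta\le1\le W$ and a family $\mathcal P_Z$ as in Lemma 1, with one switch for each touching pair, such that for all $Z$, $b,b'\in B$ and $c\in C$:*

1. *$\overline{\mathbb E}(c-b)$ is positive if $b$ and $c$ cross, zero if they touch and their switch is in $Z$, and at most $-\eta$ otherwise;*
2. *$\overline{\mathbb E}(b'-b)\le11W$ and $\overline{\mathbb E}(b-c)\ge34W$.*

*Proof.* Let $Y$ consist of all points $y_{bc}$ and their pairwise midpoints. Let $W\ge1$ bound $|y|^2$ and $|f(y)|$ for all $y\in Y$ and $f\in B\cup C$. Choose $\eta\in(0,1]$ so that $4\eta\le|y-y'|^2$ for distinct touching points $y,y'$, and $(1+\alpha_b-\alpha_c)\eta\le|\mu_{bc}|$ for all non-touching pairs.

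Write $[y,h]$ for the point $(y,|y|^2+h)$, at which the act $f$ takes the value $f(y)+\alpha_fh$. Put
$$K:=\operatorname{conv}\{[y,\eta],\,[y,36W]:y\in Y\},$$
and give the touching pair $(b,c)$ the switch $[y_{bc},0]$. The midpoint of two switches $[y,0]$ and $[y',0]$ is $[(y+y')/2,\ |y-y'|^2/4]$. It lies in $K$ because $\eta\le|y-y'|^2/4\le W$.

At $[y,h]$, the act $c-b$ equals
$$\mu_{bc}-(\alpha_b-\alpha_c)\bigl(|y-y_{bc}|^2+h\bigr).\tag{2}$$
Since $\alpha_b-\alpha_c\ge1$, maximising (2) over the points generating $\mathcal P_Z$ gives the first claim. At all those points $b'-b\le2W+36W/4=11W$. At $[y,36W]$ we have $b-c\ge36W-2W$. ∎

From now on we identify touching pairs with their switches. The switches of a row matter when it has exactly $k-1$ crossings, since one more large entry then exceeds the budget.

**Lemma 3.** *Consider a configuration with $|B|+|C|=n$ and $|B|\ge k$. Suppose that $r\ge 1$ members of $B$, the candidates, each cross exactly $k-1$ members of $C$ and touch at least $g\ge1$. Suppose that all other members of $B$ cross at least $k$. Then*
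$$Q_{d+2}(n,k)\ge g(2r-3)/12.$$

*Proof.* Let $t:=12W$ and $A:=B\cup\{c+t:c\in C\}$. Fix $g$ touching pairs for each candidate. Form $Z$ by choosing one of them uniformly and independently for each candidate. Let $Z_b$ be $Z$ with the pair of candidate $b$ removed.

Under $\mathcal P_{Z_b}$, Lemma 2 shows that every row other than that of $b$ has at least $k$ entries of value at least $t$. For the row of $c+t$, these come from $B$, as $34W-t\ge t$. The row of $b$ has exactly $k-1$ such entries, and its other entries are at most $t-\eta$. Therefore
$$S_b:=\{b\}\cup\{c+t:c\text{ crosses }b\}$$
has regret at most $t-\eta$, and by (1) every other set within the budget has regret at least $t$.

Draw the candidate $b$ uniformly. An algorithm with $q$ evaluations and success probability $2/3$ must return $S_b$ on $\mathcal P_{Z_b}$ with at least that probability for some fixed outcome of its coins. Fix this outcome, and run the algorithm on $\mathcal P_Z$ through Lemma 1. Call a candidate *found* if its chosen pair is asked about. If $b$ is not found, the runs on $Z$ and $Z_b$ agree. As the sets $S_b$ are distinct, the algorithm succeeds for at most one candidate that is not found.

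At most $2q/g$ candidates receive more than $g/2$ distinct questions. Each of the first $\lfloor g/2\rfloor$ questions about a candidate not yet found finds it with conditional probability at most $2/g$. So at most $4q/g$ candidates are found in expectation. Hence $2/3\le(1+4q/g)/r$, which rearranges to the claim. ∎

### 3.3 Four states

With $d=2$, every pair can touch. For positive integers $i,j$, let
$$b_i(y):=|y|^2-2iy_1+i^2,\qquad c_j(y):=2jy_2-j^2.$$
Then $c_j(y)-b_i(y)=-|y-(i,j)|^2$, so $b_i$ and $c_j$ touch at $(i,j)$.

**Example 1.** Take $B=\{b_1,b_2\}$, $C=\{c_1,c_2\}$ and $k=1$, with $\eta=1/4$, $W=8$ and $t=96$. Table 2 shows the entries for $Z=\{(b_1,c_2)\}$. The optimal set is $\{b_2\}$. Each entry of the upper right block can independently be made $95.75$ or $96$, and no evaluation reveals more than one of them.

| row | $b_1$ | $b_2$ | $c_1+96$ | $c_2+96$ |
|---|---|---|---|---|
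| $b_1$ | – | 1 | 95.75 | 96 |
| $b_2$ | 1 | – | 95.75 | 95.75 |
| $c_1+96$ | 194 | 194 | – | 1 |
| $c_2+96$ | 194 | 194 | 1 | – |

**Table 2.** Upper expectation of the column act minus the row act in Example 1.

**Theorem 2.** *For all $m\ge4$ and $1\le k<n$,*
$$n(n-9)/54\le Q_m(n,k)\le n(n-1).$$
*The lower bound also holds for computing $D^k_{mML}$. For acts with values in $[0,1]$, it holds for finding a set within the budget whose regret is within $\varepsilon_0/n^2$ of optimal, where $\varepsilon_0>0$ is an absolute constant.*

*Proof.* The upper bound is from [9]. For the lower bound, assume $m=4$ and $n>9$.

*Case $k\le n/3$.* Let $r:=\lceil n/3\rceil$ and $g:=n-r-k+1\ge n/3$. Take
$$B:=\{b_1,\dots,b_r\},\qquad C:=\{c_1,\dots,c_g\}\cup\{c_j+1:g<j\le n-r\}.$$
Every $b_i$ crosses $k-1$ members of $C$ and touches $g$. Lemma 3 gives the bound $n^2/54-n/12$. By (2), all entries from $B$ to $C+t$ are at least $t-\eta>0$, so the optimal regret is positive and $D^k_{mML}$ returns the optimal set.

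*Case $k>n/3$.* Let $r:=\lceil k/2\rceil$ and $g:=k+1-r$, so that $r,g\ge n/6$. Take
$$B:=\{b_1,\dots,b_r\},\qquad C:=\{c_1,\dots,c_g\}\cup\{c_j-1:g<j\le n-r\},$$
and $A:=B\cup C$. There are $n-k-1$ lowered acts. Let $Z$ contain all $rg$ touching pairs except one uniformly chosen pair $(b_i,c_j)$.

All entries within $B$ or within $C$ are non-negative. Indeed, $b_l-b_h=(l-h)^2$ when $y_1=h$, and $c_l-c_h=(l-h)^2\ge1$ when $y_2=l\neq h$. By Lemma 2, the negative entries are thus those from $B$ to the lowered acts, and that from $b_i$ to $c_j$. Only the row of $b_i$ has $n-k$ of them. So
$$(B\cup\{c_1,\dots,c_g\})\setminus\{c_j\}$$
has regret at most $-\eta$, and every other set within the budget has non-negative regret. This set also equals $D_M(A)$, and hence $D^k_{mML}(A)$.

Fix the coins as in Lemma 3, and consider the run in which every question is answered "yes". The actual run agrees with it unless the missing pair is among its at most $q$ questions. Its output is correct for at most $r$ missing pairs. Hence $q+r\ge2rg/3$, which gives $q\ge n(n-9)/54$.

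In both cases we may take $\eta=1/4$ and $W=2n^2$. Every non-optimal set then has excess regret at least $1/4$. The credal sets lie in the simplex with vertices $0$, $(3n,0,0)$, $(0,3n,0)$ and $(0,0,222n^2)$, on which all acts are $O(n^2)$ in absolute value. A common affine rescaling into $[0,1]$ proves the last claim. ∎

The construction also applies to the metric-based rule of [9]. For $k=2$, that rule $D^2_{MS}$ returns a pair maximising $\overline{\mathbb E}(|a-a'|)$.

**Corollary 1.** *For $m\ge4$, computing $D_M$ or $D^2_{MS}$ with probability $2/3$ requires $\Omega(n^2)$ evaluations in the worst case.*

*Proof.* For $D_M$, use the second case above with $k=n-1$. For $D^2_{MS}$, take $\lfloor n/2\rfloor$ acts $b_i$ and $\lceil n/2\rceil$ acts $c_j+t$. Choose $t$ so large that $c_j+t\ge b_i$ in every state and all distances within either group are below $t$. The distance from $b_i$ to $c_j+t$ is then $t+\overline{\mathbb E}(c_j-b_i)$. If $Z$ is a single pair, that pair is the unique most distant one. Comparing with the run on $Z=\emptyset$ gives $q+1\ge\frac23\lfloor n^2/4\rfloor$. ∎

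### 3.4 Three states

For $d=1$ we obtain touching pairs from point–line incidences, in the spirit of [1]. Lemma 3 also requires equal numbers of crossings, which we arrange by using each line with both orientations.

**Lemma 4.** *For $d=1$ and every integer $s\ge1$, there is a configuration with $|B|=s^3$, $|C|=4s^3$ and all $\alpha_c<0$, in which every $b$ crosses exactly $2s^3-s$ members of $C$ and touches exactly $2s$.*

*Proof.* We use a grid of the type due to Elekes [5]. Take the points of $\{1,\dots,s\}\times\{1,\dots,s^2\}$, and the $2s^3$ lines with slope in $\{1,\dots,s\}$ and integer intercept in $(-s^2,s^2]$. Every point lies on exactly $s$ lines. After a generic projective map, no two lines are parallel and none is horizontal. Each line has two equations $\nu\cdot\xi=\theta_\nu$ with $|\nu|=1$. The $4s^3$ normals $\nu$ are distinct, and differ from $\omega:=(0,1)$.

For large $L$, associate with each point $\xi$ and each normal $\nu$ the functions
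$$\tilde b_\xi(p):=\xi\cdot p+\sqrt{L^2+|\xi|^2},\qquad\tilde c_\nu(p):=R_\nu\,\nu\cdot p,\qquad R_\nu:=\theta_\nu+\sqrt{L^2+\theta_\nu^2}.$$
On the unit circle, the maximum of $\tilde c_\nu-\tilde b_\xi$ is $|R_\nu\nu-\xi|-\sqrt{L^2+|\xi|^2}$. It has the sign of $\theta_\nu-\nu\cdot\xi$, because
$$|R_\nu\nu-\xi|^2=L^2+|\xi|^2+2R_\nu(\theta_\nu-\nu\cdot\xi).$$
Thus a line through $\xi$ gives two zero maxima, and any other line gives one positive and one negative maximum.

A zero maximum is attained only in the direction of $R_\nu\nu-\xi$. For fixed $\nu$ these directions are distinct, as the vectors are distinct and have the same positive component $R_\nu-\theta_\nu$ along $\nu$. They tend to $\nu$ as $L\to\infty$, so for large $L$ they are also distinct for different normals.

Parametrise the circle without $\omega$ by $p(y):=(2y,\,y^2-1)/(1+y^2)$. Fix $\lambda$ with $\max_\nu\nu\cdot\omega<\lambda<1$, and replace each function $\tilde f$ above by
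$$f(y):=\frac{9(1+y^2)}{8(1-\lambda)}\left(\frac{\tilde f(p(y))}{L}-\lambda\right).$$
This is a quadratic with leading coefficient $\frac98(\tilde f(\omega)/L-\lambda)/(1-\lambda)$. As $L\to\infty$, this coefficient tends to $9/8$ for each $b_\xi$, and to a negative number for each $c_\nu$. The replacement preserves the sign of every difference, and $\tilde c_\nu(\omega)<\tilde b_\xi(\omega)$ for large $L$. This gives the required configuration. ∎

**Theorem 3.** *If $n\ge50$ and $1\le k\le n/5$, then $Q_3(n,k)\ge nk^{1/3}/300$.*

*Proof.* For $k\ge2$, start from Lemma 4 with $s:=\lfloor(k/2)^{1/3}\rfloor$. For $k=1$, start from $B=\{y^2\}$ and $C=\{-y^2\}$. Either configuration has at most $5k/2$ members, at least a fifth of them in $B$. Each $b$ touches $g\ge(k/2)^{1/3}$ members of $C$, and crosses the same number $\kappa\le k-1$.

Take as many copies as fit into $n-2k\ge 3k$ quadratics, and translate them far apart along the $y$-axis. Since $\alpha_c<0<\alpha_b$, members of different copies neither cross nor touch, and all touching points are distinct. The copies contain at least $(n-2k)/2\ge3n/10$ quadratics. Their members of $B$ will be the candidates, so $r\ge3n/50\ge3$.

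Add to $C$ exactly $k-1-\kappa$ distinct constants, large enough to cross every candidate. Now $|C|\ge k$. Bring the total to $n$ by adding to $B$ distinct quadratics $y^2-H$, with $H$ so large that they cross all of $C$. At least $k$ of these are added. Lemma 3 yields $Q_3(n,k)\ge gr/12\ge nk^{1/3}/300$. ∎

## 4 Computation with three states

### 4.1 Definition

Here $\mathcal P\subset\mathbb R^2$. We refine inner and outer approximations by bisection, as in sandwich algorithms [12]; see also [6].

Let $u_1,\dots,u_N$ be, in cyclic order, the distinct unit gradients of the non-constant differences $a_j-a_i$, together with the four axis directions. Thus $N\le n^2+4$. Let $h_l:=\max_{p\in\mathcal P}u_l\cdot p$. The polygon $\mathcal P':=\{p:u_l\cdot p\le h_l\text{ for all }l\}$ gives the same entries $e_{ij}$ as $\mathcal P$.

**Lemma 5.** *Let $u,u'$ be linearly independent. Suppose that $u\cdot w=u\cdot p\ge u\cdot p'$ and $u'\cdot w=u'\cdot p'\ge u'\cdot p$. If $v=\alpha u+\beta u'$ satisfies $v\cdot w>\max(v\cdot p,\,v\cdot p')$, then $\alpha,\beta>0$.*

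*Proof.* We have $0<v\cdot(w-p)=\beta\,u'\cdot(p'-p)$, so $\beta>0$. The argument for $\alpha$ is symmetric. ∎

To *probe* $u_l$, evaluate $h_l$ and $h_{l+1}$, and compute the point $p_l$ where both constraints are tight. No listed direction lies strictly between $u_l$ and $u_{l+1}$. So Lemma 5, applied to maximisers of these two directions in $\mathcal P$, shows that $p_l\in\mathcal P'$.

We always probe the axis directions first. If $\Lambda$ is the set of probed indices, let
$$e^-_{ij}:=\max_{l\in\Lambda}(a_j-a_i)(p_l),\qquad e^+_{ij}:=\max\{(a_j-a_i)(p):u_l\cdot p\le h_l\text{ for all }l\in\Lambda\}.$$
Then $e^-_{ij}\le e_{ij}\le e^+_{ij}$, and further probes only tighten these bounds.

A *gap* is the set of listed directions strictly between two consecutive probed ones. It *contains* the pair $(i,j)$ if it contains the direction of $a_j-a_i$. A pair contained in no gap has $e^-_{ij}=e^+_{ij}$.

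### 4.2 Counting unresolved gaps

We will charge each unresolved gap to an edge of a polygon. To count these edges we use the sampling method of Clarkson and Shor [3] and two known results.

**(DS)** A sequence on $s\ge1$ symbols with no subsequence $x,x',x,x'$, where $x\ne x'$, changes symbol at most $2s-2$ times [13].

**(IR)** Consider $s$ cyclically ordered lists, each on a subset of the same $s$ symbols. If the common symbols of any two lists appear in reverse cyclic orders, then the total length is $O(s^{3/2})$. This is [7, Theorem 1.5], which sharpens [8].

**Lemma 6.** *Let $b_i$ ($i\in I$) and $c_j$ ($j\in J$) be affine functions on $\mathbb R^2$, where $|I|,|J|\le n$. Let $G\subseteq I\times J$ omit at most $k$ pairs from each row $i$, where $1\le k<n$. If*
$$\mathcal R:=\{p:c_j(p)\le b_i(p)\text{ for all }(i,j)\in G\}$$
*has non-empty interior, then it has at most $F(n,k)$ edges, where $F(n,k)=O(\min\{nk,\ n\sqrt k\log n\})$.*

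*Proof.* Label each edge by the lexicographically first $(i,j)\in G$ such that $c_j-b_i$ is non-constant and vanishes on it. We call $i$ its row and $j$ its column. Distinct edges have distinct labels. Order the edges by their outer normals, and pick a point in the relative interior of each. In this order, the points are the vertices of a convex polygon.

*Step 1: no alternation.* Call a set of edges *complete* if $(i,j')\in G$ whenever $(i,j)$ and $(i',j')$ are among its labels. We claim that in a complete set neither the rows nor the columns contain a pattern $x,x',x,x'$.

Suppose the rows $i,i',i,i'$ occur in this order. On an edge of the set labelled $(i,j)$ we have $b_i=c_j\le b_{i'}$, and likewise with $i$ and $i'$ exchanged. So $b_i-b_{i'}$ is non-positive at the first and third chosen points, and non-negative at the second and fourth. The diagonals of this quadrilateral cross. The affine function therefore vanishes at their crossing, hence at all four points, hence everywhere. By completeness, an edge of the larger row could then have been labelled with the smaller row, a contradiction. Columns are treated in the same way.

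*Step 2: the first bound.* Consecutive edges of a complete set differ in row or column, so by (DS) the set has at most $4n$ edges. Keep each column independently with probability $1/(2k)$. Say that the edge labelled $(i,j)$ *survives* if $j$ is kept and no column omitted from row $i$ is kept. This has probability at least $1/(4k)$, and the survivors form a complete set. Hence there are at most $16nk$ edges.

*Step 3: small blocks.* Any set of edges using at most $s$ rows and $s$ columns has size $O(s^{3/2})$. To see this, list the columns of each row in cyclic order. If two lists share three columns, the six corresponding edges form a complete set. By Step 1, the three edges of each row are cyclically consecutive among the six, and the columns then read $j_1,j_2,j_3,j_3,j_2,j_1$. So (IR) applies.

*Step 4: cutting into runs.* Let $E$ be a set of edges whose columns lie in $J'\subseteq J$. Scan $E$ in order, closing a run as soon as it uses $8k$ distinct columns. Sample $J'$ as in Step 2. In each closed run, the survivors use at least two distinct columns in expectation, so they change column at least once in expectation. By (DS), the expected total number of changes is at most $2|J'|/(2k)$. Thus $E$ splits into at most $|J'|/k+1$ runs with at most $8k$ columns each.

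Symmetrically, suppose each column of $E$ is omitted from at most $\Delta$ rows. Then $E$ splits into at most $n/\Delta+1$ runs with at most $8\Delta$ rows each.

*Step 5: the second bound.* Assign each column to the least $\Delta\in\{2k,4k,8k,\dots\}$ such that it is omitted from at most $\Delta$ rows. There are $O(\log n)$ non-empty classes, all with $\Delta\le2n$. Class $\Delta$ has at most $2nk/\Delta$ columns. This is trivial for $\Delta=2k$, and otherwise holds because at most $nk$ pairs are omitted in total.

Apply both splittings of Step 4 to the edges of one class. Their common refinement has $O(n/\Delta)$ runs, each using at most $8k$ columns and $8\Delta$ rows. Divide the rows of a run into $\Delta/k$ groups of at most $8k$. By Step 3, the run has $O(\Delta\sqrt k)$ edges. Each class therefore has $O(n\sqrt k)$ edges. ∎

**Lemma 7.** *Let $I$ be a set of rows with thresholds $t_i$. Suppose each $i\in I$ has $e^-_{ij}\ge t_i$ for at most $k-1$ indices $j\ne i$. Then at most $F(n,k)$ gaps contain a pair $(i,j)$ with $i\in I$ and $e^-_{ij}<t_i\le e^+_{ij}$.*

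*Proof.* Apply Lemma 6 with $b_i:=a_i+t_i$, $c_j:=a_j$ and
$$G:=\{(i,j):i\in I,\ j\ne i,\ e^-_{ij}<t_i\}.$$
Each row omits at most $k$ pairs, and every probed point $p_l$ is interior to $\mathcal R$.

Consider a gap as in the statement, between $u_l$ and $u_{l'}$. Let $w$ be the point where their two constraints are tight. The gradient of $a_j-a_i$ is a positive combination of $u_l$ and $u_{l'}$, so
$$(a_j-a_i)(w)\ge e^+_{ij}\ge t_i.$$
Hence $w$ is not interior to $\mathcal R$, and some edge has an outer normal $v$ with $v\cdot w>\max(v\cdot p_l,\,v\cdot p_{l'})$. Since $p_l,p_{l'}\in\mathcal P'$, Lemma 5 shows that $v$ lies strictly between $u_l$ and $u_{l'}$. Distinct gaps therefore give distinct edges. ∎

### 4.3 Algorithms

Lemma 7 bounds the work in each round of the following procedure.

**Algorithm 1** Finding an optimal set with three states

1. Probe the four axis directions.
2. For each $i$, let $t_i$ be the $k$th largest of $(e^-_{ij})_{j\ne i}$. Call a gap *open* if it contains a pair with $e^+_{ij}>t_i$.
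3. If there are open gaps, probe a median direction in each of them and return to step 2.
4. Choose $i$ minimising $t_i$. Return $t_i$, and the set consisting of $a_i$ and the $k-1$ other acts with the largest $e^-_{ij}$.

**Theorem 4.** *With three states and $1\le k<n$, Algorithm 1 finds an optimal set and its regret with $O(nk\log n)$ evaluations. A randomised algorithm that never errs does so with $O(n\sqrt k\log^3n)$ evaluations in expectation.*

*Proof.* In any round of Algorithm 1, at most $n(k-1)$ pairs have $e^-_{ij}>t_i$. Any other pair that makes a gap open has $e^-_{ij}\le t_i<e^+_{ij}$. Lemma 7, with thresholds $t_i+\delta$ for a sufficiently small $\delta>0$, covers these pairs. So at most $n(k-1)+F(n,k)=O(nk)$ gaps are open.

The $t_i$ never decrease and the $e^+_{ij}$ never increase, so a gap that is not open stays that way. Open gaps are halved in each round, so there are $O(\log n)$ rounds.

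On termination, a pair with $e_{ij}>t_i$ lies in no gap, and thus has $e^-_{ij}=e_{ij}$. Row $i$ therefore has at most $k-1$ entries above $t_i$, all among the $k-1$ largest $e^-_{ij}$. It also has at least $k$ entries of value at least $t_i$. Hence $M[i]=t_i$, and the output is optimal by (1).

For the randomised algorithm, we first describe a test that finds all rows with $M[i]<t$ for a given $t$. Call row $i$ *alive* if $e^-_{ij}\ge t$ for at most $k-1$ indices $j\ne i$. Now call a gap open if it contains a pair from an alive row with $e^-_{ij}<t\le e^+_{ij}$. Bisect the open gaps in rounds until none remains. Again no gap reopens, so Lemma 7 bounds the cost by $O(F(n,k)\log n)$. At the end, in every alive row, $e_{ij}\ge t$ holds exactly when $e^-_{ij}\ge t$. The alive rows are therefore exactly those with $M[i]<t$.

Start with all rows remaining. Pick a remaining row $i$ uniformly, evaluate its $n-1$ entries, and run the test with $t:=M[i]$. Retain the alive rows, and repeat until there are none. The last row picked minimises $M[i]$, and its entries give an optimal set. Each repetition removes at least half of the remaining rows in expectation, so the expected number of repetitions is $O(\log n)$. The expected cost is $O((n+F(n,k)\log n)\log n)=O(n\sqrt k\log^3n)$. ∎

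Stopping the randomised algorithm at three times this expected cost, and using Theorems 2 and 3, we obtain the threshold.

**Corollary 2.** *For every fixed budget $k$, $Q_3(n,k)$ lies between $\Omega(n)$ and $O(n\log n)$. Uniformly over $1\le k<n$, we have $Q_3(n,k)=O(n^{3/2}\log^3n)$, whereas $Q_4(n,k)=\Theta(n^2)$.*

## 5 Discussion and conclusion

We have determined when the full table of pairwise upper expectations in [9] can be avoided. With three states, a vanishing fraction of that number of evaluations always suffices. From four states on, at most a constant factor can be saved in the worst case, whatever the budget. Since the maximin rule of [10] agrees with the minimax rule for $k=1$, it inherits the lower bounds for that budget.

These results count evaluations of a general credal set. They do not bound the running time of methods that read an explicit list of constraints or exploit a special model. The tolerance in Theorem 2 must also shrink with $n$: for fixed $m$ and fixed additive accuracy, finitely many evaluations approximate the upper expectations of all gambles with values in $[-1,1]$.

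Two gaps remain for three states. For fixed $k$, our bounds differ by a logarithmic factor. For growing $k\le n/5$, they place the exponent of $k$ between $1/3$ and $1/2$, up to logarithmic factors in $n$. A smaller exponent in Step 3 of Lemma 6 would improve the upper bound directly. The corresponding exponent $3/2$ was recently lowered for circles and parabolas [2], but that argument uses algebraic structure which the boundary of a general credal set lacks.
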